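\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\oq}{\bar q}
\newcommand{\ou}{\bar u}
\newcommand{\oz}{\bar z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Exact Convergence Orders for Dirichlet Optimal Control Problems
on General Convex Domains in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear finite elements are analyzed for Dirichlet boundary control of the Laplace
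equation with $L^2$ control cost and control bounds $q_a<0<q_b$. The domain is an
arbitrary bounded convex domain in $\R^3$. The meshes are quasi-uniform and
triangulate inscribed, uniformly star-shaped polyhedra. For $\frac12\le\beta<1$ we
prove that the controls converge in $L^2$ with order $\beta$ for all desired states
in $H^1\cap L^\infty$ if and only if the normal derivative of the torsion function
belongs to $B^\beta_{2,\infty}$. For desired states in $H^1$ we obtain explicit
rates, which also cover curved edges and conical points. On a convex polyhedron with
largest edge angle $\omega$ the rate is $h^{\pi/\omega-1/2}$ for $\omega>2\pi/3$,
$h|\ln h|^{1/2}$ for $\omega=2\pi/3$, and $h$ for $\omega<2\pi/3$.
\end{abstract}

\section{Introduction}

Let $\Om\subset\R^3$ be a bounded convex domain with boundary $\Ga$. Given a desired
state $u_d$, a parameter $\alpha>0$ and real numbers $q_a<0<q_b$, we study the problem
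\begin{subequations}\label{P}
\begin{equation}
\text{minimize}\quad \tfrac12\norm{u-u_d}_{L^2(\Om)}^2+\tfrac\alpha2\norm{q}_{L^2(\Ga)}^2
\end{equation}
subject to
\begin{gather}
-\Delta u=0\ \text{ in }\Om,\qquad u=q\ \text{ on }\Ga,\label{state}\\
q_a\le q\le q_b\ \text{ a.e. on }\Ga .
\end{gather}
\end{subequations}
We ask how fast the approximations $\oq_h$ obtained with linear finite elements on
quasi-uniform meshes converge to the optimal control $\oq$.

For plane polygons this question is treated in \cite{CR,MRV,AMPR}, and the
replacement of a smooth convex plane domain by a polygon is analyzed in \cite{CS}. On
smooth domains in two and three dimensions, Deckelnick, G\"unther and Hinze
\cite{DGH} obtain the rate $h|\ln h|^{1/2}$ for variational discretization. Closest
to the present paper is the work of Pfefferer and Vexler \cite{PV}. For a convex
polyhedron with largest interior edge angle $\omega_\Om$ they prove
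\begin{equation}\label{PVrate}
\norm{\oq-\oq_h}_{L^2(\Ga)}\le ch^\beta\norm{u_d}_{H^1(\Om)}\qquad\text{for all }
\beta<\min\Big\{\frac{\pi}{\omega_\Om}-\frac12,\,1\Big\},
\end{equation}
and the rate $h|\ln h|$ if $\omega_\Om<2\pi/3$. Their proof rests on the regularity
theory for edges and vertices, which is not available on a general convex domain.

Our aim is to determine the order of convergence on every convex domain. Below order
one it is governed by a single function, the flux $p$ of the torsion function $\Psi$:
\[
-\Delta\Psi=1\ \text{ in }\Om,\qquad \Psi=0\ \text{ on }\Ga,\qquad p=-\partial_n\Psi .
\]
All results hold for variational and for piecewise linear discretization of the
control. The meshes are quasi-uniform triangulations of inscribed, uniformly
star-shaped polyhedra (Definition~\ref{def:mesh}). They exist for every convex domain
and include the meshes of \cite{PV}. Our contributions are as follows.
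\begin{itemize}
\item \emph{Characterization of the order.} Let $\frac12\le\beta<1$, and take any
sequence of such meshes with sizes comparable to $2^{-j}$. Theorem~\ref{thm:char}
states that
\[
\norm{\oq-\oq_h}_{L^2(\Ga)}=O(h^\beta)\ \text{ for all }u_d\in H^1(\Om)\cap L^\infty(\Om)
\quad\Longleftrightarrow\quad p\in B^\beta_{2,\infty}(\Ga).
\]
In this range the order therefore depends neither on the mesh sequence, nor on
$\alpha$, $q_a$, $q_b$, nor on the discretization of the control.

\item \emph{Explicit rates.} For $u_d\in H^1(\Om)$, Theorem~\ref{thm:main} improves
\eqref{PVrate} on every convex polyhedron to
\begin{equation}\label{polyrate}
\norm{\oq-\oq_h}_{L^2(\Ga)}\le c\norm{u_d}_{H^1(\Om)}\cdot
\begin{cases}
h^{\pi/\omega_\Om-1/2},&\omega_\Om>2\pi/3,\\
h|\ln h|^{1/2},&\omega_\Om=2\pi/3,\\
h,&\omega_\Om<2\pi/3.
\end{cases}
\end{equation}
The exponent in the first line cannot be increased. The estimate extends to the convex
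domains with curved faces, curved edges and conical points described in
Definition~\ref{def:type}, and the mesh need not resolve the edges. On an arbitrary
convex domain the same theorem gives the rate $(h/|\ln h|)^{1/2}$, with a constant
that depends on $\Om$ only through an inner and an outer radius.

\item \emph{Regularity on convex domains.} Theorem~\ref{thm:inverse} shows that Besov
smoothness of $p$ of order less than one controls a weighted oscillation of the normal
vector. Theorem~\ref{thm:layer} bounds the second derivatives of solutions of the
Poisson equation with $H^1$ data in boundary layers by such oscillations.
\end{itemize}

Several tools come from earlier work. The distance to the boundary is used as a weight
for flux errors in \cite{HMW,LM,PV}. The reduction of the control error to a flux
error follows \cite{AMPR,PV}. Rellich identities are a classical tool on Lipschitz
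domains \cite{JK}. The principle that smoothness of a Poisson kernel forces smoothness
of the boundary belongs to free boundary theory \cite{AC,J}, and
Theorem~\ref{thm:inverse} is a weighted $L^2$ form of it for convex domains.

Section~\ref{sec2} contains the regularity theory, which is applied to \eqref{P} in
Section~\ref{sec3}. Section~\ref{sec4} deals with the discrete state equation. The
error estimates and their converse are proved in Section~\ref{sec5}, and
Section~\ref{sec6} gives examples.

\section{Trace estimates and regularity results on convex domains}\label{sec2}

We choose the origin so that $B_{r_0}(0)\subset\Om\subset B_{R_0}(0)$. Unless stated
otherwise, constants $c$ depend only on $r_0$, $R_0$, $\alpha$ and the mesh constant
$c_0$ introduced later. The norm and inner product of $L^2(A)$ are written
$\norm{\cdot}_A$ and $(\cdot,\cdot)_A$. We put $\rho=\dist(\cdot,\Ga)$ and
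$\Ga_t(x)=\Ga\cap B_t(x)$, where balls are open. The gauge function
$\mu(x)=\inf\{s>0:x\in s\Om\}$ is convex with Lipschitz constant $1/r_0$, and
$\hat x=x/\mu(x)$ is the radial projection onto $\Ga$.

A radial map with controlled bi-Lipschitz constants takes $\Om$ onto a ball. Hence the
embedding, Poincar\'e, trace and extension inequalities for first order Sobolev spaces
hold with uniform constants, and so does
\begin{equation}\label{strip}
\norm{v}_{\{\rho<t\}}\le ct^{1/2}\norm{v}_{H^1(\Om)}.
\end{equation}
Likewise, $|\Ga_t(x)|\le ct^2$, the reverse inequality holds for $x\in\Ga$ and
$t\le1$, and any $x,y\in\Ga$ are joined by a curve on $\Ga$ of length at most $c|x-y|$.

Let $Gf\in H^1_0(\Om)$ solve $-\Delta Gf=f$, so that $\Psi=G1$. On a bounded convex
domain
\begin{equation}\label{H2}
\norm{Gf}_{H^2(\Om)}\le c\norm{f}_\Om ,
\end{equation}
where $c$ depends only on the diameter \cite[Theorems 3.1.2.1 and 3.2.1.2]{G}.

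\subsection{Normal traces and the oscillation of the normal}

A point $x\in\Ga$ is \emph{regular} if it has only one supporting plane. Almost every
point is regular, and its outer normal satisfies $x\cdot n(x)\ge r_0$. For regular
$x,y$ with $|x-y|\le r_0$ it follows that $x\cdot(n(x)+n(y))\ge r_0$, and so
\begin{equation}\label{transv}
|n(x)+n(y)|\ge r_0/R_0 .
\end{equation}
For unit vectors $n,n'$ the decomposition
$an-bn'=\frac{a-b}2(n+n')+\frac{a+b}2(n-n')$ is orthogonal. Therefore
\begin{equation}\label{twovec}
|a-b|+|a|\,|n-n'|\le \frac{c}{|n+n'|}\,|an-bn'|\qquad(a,b\in\R).
\end{equation}

\begin{lemma}\label{lem:trace}
Let $z\in H^2(\Om)\cap H^1_0(\Om)$. For almost all $x,y\in\Ga$ with $|x-y|\le r_0$,
\[
|\partial_nz(x)-\partial_nz(y)|\le c|\nabla z(x)-\nabla z(y)| .
\]
In particular $\norm{\partial_nz}_{H^{1/2}(\Ga)}\le c\norm{z}_{H^2(\Om)}$.
\end{lemma}
\begin{proof}
On $\Ga$ we have $\nabla z=(\partial_nz)n$, so the first claim follows from
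\eqref{transv} and \eqref{twovec}. For the second, insert it in the Slobodeckij norm
and apply the trace theorem to $\nabla z$.
\end{proof}

The very weak solution $Sq\in L^2(\Om)$ of \eqref{state} is defined by
\begin{equation}\label{veryweak}
(Sq,f)_\Om=-(q,\partial_nGf)_\Ga\qquad\text{for all }f\in L^2(\Om).
\end{equation}
It satisfies $\norm{Sq}_\Om\le c\norm{q}_\Ga$. If $q\in H^{1/2}(\Ga)$, it is the weak
solution, and $\norm{Sq}_{H^1(\Om)}\le c\norm{q}_{H^{1/2}(\Ga)}$.

For $x\in\R^3$ and $t>0$ let $\theta(x,t)$ be the supremum of the angles between
$n(y)$ and $n(y')$ over regular points $y,y'\in\Ga_t(x)$. We set $\theta(x,t)=0$ if
$\Ga_t(x)$ is empty. A \emph{wedge} of opening $\omega\in(0,\pi]$ is a set
$\{r>0,\ |\varphi|<\omega/2\}$ in some cylindrical coordinates. Its edge is the line
$r=0$, and its \emph{exponent} is $\sigma=\pi/\omega-1$.

If $\psi$ is a convex function of two variables, $\Delta\psi$ is a nonnegative
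measure. For concentric discs $B'_t\subset B'_{4t}$ in its domain,
\begin{equation}\label{convexosc}
|\nabla\psi(y')-\nabla\psi(y'')|\le ct^{-1}\Delta\psi(B'_{4t})
\end{equation}
at all points of differentiability $y',y''\in B'_t$. To see this, subtract a supporting
affine function at the center, so that $\psi\ge0$. The mean $m(s)$ of $\psi$ over
$\partial B'_s$ is then convex and nondecreasing with $m(0)=0$. On $B'_t$ we get
$t|\nabla\psi|\le\sup_{B'_{2t}}\psi\le c\,m(3t)\le ct\,m'(3t+)\le c\,\Delta\psi(B'_{4t})$.

\begin{lemma}\label{lem:angle}
\begin{enumerate}
\item For all $y\in\R^3$ and $t,\tau>0$ we have
$\int_{\Ga_\tau(y)}\theta(x,t)\,dx\le ct\tau$.
\item For $x\in\Ga$ and $t\le r_0/2$, the domain $\Om$ lies in a wedge of exponent
$\theta(x,t)/6$ whose edge has distance at most $ct$ from $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $\tau\le t$ use $|\Ga_\tau(y)|\le c\tau^2$. Let $t\le\tau\le r_0/16$. Near
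$\Ga_\tau(y)$ the boundary is the graph of a convex, uniformly Lipschitz function
$\psi$ on a disc of radius $r_0/2$, and $\Ga_\tau(y)$ lies over the concentric disc
$B'_{2\tau}$. By \eqref{convexosc} and Fubini's theorem, the integral is at most
$ct\,\Delta\psi(B'_{6\tau})\le ct\tau$. For larger $\tau$, cover $\Ga$ by boundedly
many balls of radius $r_0/16$.

2. If $\theta=\theta(x,t)=0$, take a supporting half-space at $x$. Otherwise choose
regular $y,y'\in\Ga_t(x)$ whose normals form an angle $\vartheta\ge\pi\theta/6$. Their
supporting half-spaces intersect in a wedge of opening
$\omega=\pi-\vartheta\le\pi/(1+\theta/6)$, and $2\sin(\omega/2)\ge r_0/R_0$ by
\eqref{transv}. The points $y,y'$ lie on its two faces. If $a,a'$ are their distances
from the edge, then $(a+a')\sin(\omega/2)\le|y-y'|\le2t$. It remains to widen the
wedge.
\end{proof}

\subsection{Decay at the boundary}

For $f\in L^6(\Om)$, $x\in\Ga$ and $t>0$ we define
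\[
\kappa_f(x,t)=\frac1t\sup_{\Om\cap B_t(x)}G|f|,\qquad \kappa=\kappa_1,\qquad
M_f(x)=\Big(\int_\Om\frac{|f(y)|^6}{|x-y|^{4/5}}\,dy\Big)^{1/6}.
\]
Then $\kappa_f(x,1)\le c\norm{f}_{L^6(\Om)}\le cM_f(x)$. Lemma~\ref{lem:angle} gives
$\int_\Ga\theta(x,t)|x-y|^{-4/5}dx\le ct$. By the theorems of Fubini and H\"older,
\begin{equation}\label{Mf}
\int_\Ga\theta(x,t)M_f(x)^2\,dx\le ct\norm{f}_{L^6(\Om)}^2 .
\end{equation}
We shall use the bound
\begin{equation}\label{Ab}
\tau^{1/2}\norm{f}_{L^6(\Om\cap B_\tau(x))}\le A\tau^b\qquad\text{for all }\tau>0 .
\end{equation}
It holds with $(A,b)=(\norm{f}_{L^6(\Om)},\frac12)$ and with
$(A,b)=(M_f(x),\frac{19}{30})$. For $f=1$ it holds with $(A,b)=(c,1)$.

\begin{lemma}\label{lem:decay}
Let $x\in\Ga$. Let $\Om$ lie in a wedge of exponent $\sigma\in[0,\frac35]$ whose edge
has distance $d$ from $x$, and let $0<t\le s$.
\begin{enumerate}
\item If $0\le v\in C(\bar\Om)$ is harmonic in $\Om\cap B_s(x)$ and vanishes on
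$\Ga_s(x)$, then
\[
\sup_{\Om\cap B_t(x)}v\le c\Big(\frac{t+d}s\Big)^{1+\sigma}\sup_{\Om\cap B_s(x)}v .
\]
\item If \eqref{Ab} holds with $b\ge\sigma+\frac1{30}$, then
\[
\kappa_f(x,t)\le c\Big(1+\frac dt\Big)^{1+\sigma}\Big(\frac ts\Big)^\sigma
\big(\kappa_f(x,s)+As^b\big).
\]
\end{enumerate}
The constants are absolute.
\end{lemma}
\begin{proof}
1. We may assume $t+d<s/2$. Use coordinates centered at the point of the edge nearest
to $x$. With $\lambda=1+\sigma$ and $\omega=\pi/\lambda\in[\frac58\pi,\pi]$, the function
\[
\Phi(y)=|y|^2+Cr^\lambda\cos\lambda\varphi-\frac32r^2\Big(1-\frac{\cos2\varphi}{\cos\omega}\Big)
\]
is harmonic in the wedge. The last bracket is uniformly Lipschitz in $\varphi$ and
vanishes at $\pm\omega/2$, so its modulus is at most $c\cos\lambda\varphi$. For a large
absolute constant $C$ we thus have $|y|^2\le\Phi(y)\le c|y|^\lambda$ on the part of the
wedge where $|y|\le1$. By the maximum principle,
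$v(y)\le\Phi(2y/s)\sup_{\Om\cap B_s(x)}v$ for $y\in\Om$ with $|y|<s/2$.

2. Put $\tau_j=2^{-j}s$ and choose $J$ with $\tau_{J+1}<t\le\tau_J$. For $j<J$ let $f_j$
be the restriction of $|f|$ to $B_{\tau_j}(x)\setminus B_{\tau_{j+1}}(x)$, and let $f_J$
be its restriction to $B_{\tau_J}(x)$. The Green function is bounded by the Newton
kernel, so H\"older's inequality gives $0\le Gf_j\le cA\tau_j^{1+b}$. The remainder
$G|f|-\sum_jGf_j$ lies between $0$ and $G|f|$ and is harmonic in $\Om\cap B_s(x)$. Apply
part 1 to this remainder, and to $Gf_j$ on $B_{\tau_{j+1}}(x)$ for $j<J$. This yields
\[
t\kappa_f(x,t)\le c(t+d)^{1+\sigma}\Big(s^{-\sigma}\kappa_f(x,s)
+A\sum_{j=0}^J\tau_j^{b-\sigma}\Big),
\]
and the sum is at most $cs^{b-\sigma}$.
\end{proof}

Taking a supporting half-space at $x$, we obtain for $t\le s$ and each of the three
choices of $(A,b)$
\begin{equation}\label{mono}
\kappa_f(x,t)\le c\big(\kappa_f(x,s)+As^b\big),\qquad
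|\partial_nGf(x)|\le c\big(\kappa_f(x,s)+As^b\big).
\end{equation}
The second inequality holds for almost every $x$. It follows from the first as
$t\to0$, because along almost every ray from the origin $Gf$ is $C^1$ up to $\Ga$, with
radial derivative $|x|^{-1}(x\cdot n)\partial_nGf$ there. In particular,
\begin{equation}\label{Linf}
\norm{\partial_nGf}_{L^\infty(\Ga)}\le c\norm{f}_{L^6(\Om)},\qquad 0\le p\le c .
\end{equation}
With the wedge of Lemma~\ref{lem:angle} we get
\begin{equation}\label{gain}
\kappa_f(x,t)\le c\,(t/s)^{\theta(x,t)/6}\big(\kappa_f(x,s)+As^b\big)
\qquad\text{if }t\le\min\{s,r_0/2\}\text{ and }b\ge\tfrac{19}{30}.
\end{equation}

\subsection{The torsion flux controls the normal}

For $v\in L^2(\Ga)$ and $0<\beta<1$ let
\[
\osc(v,t)^2=t^{-2}\int_\Ga\int_{\Ga_t(x)}|v(y)-v(x)|^2\,dy\,dx,\qquad
[v]_\beta=\sup_{t>0}t^{-\beta}\osc(v,t).
\]
The Besov space $B^\beta_{2,\infty}(\Ga)$ consists of the functions with
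$[v]_\beta<\infty$.

\begin{theorem}\label{thm:inverse}
Let $0<\beta<1$ and $p\in B^\beta_{2,\infty}(\Ga)$. With a constant that also depends
on $\beta$,
\[
\norm{\theta(\cdot,t)\,\kappa(\cdot,t)}_\Ga\le c\,(1+[p]_\beta)\,t^\beta
\qquad\text{for }0<t\le1 .
\]
\end{theorem}
\begin{proof}
Put $o(x,t)=t^{-1}\norm{p-p(x)}_{\Ga_t(x)}$, so that $\norm{o(\cdot,t)}_\Ga=\osc(p,t)$.
Steps 1--3 concern almost every regular point $x\in\Ga$.

\emph{Step 1.} There is an absolute constant $C_1$ such that
\begin{equation}\label{kp}
\kappa(x,t)\le c\big(p(x)+o(x,C_1t)+t\big)\qquad\text{for all }t>0 .
\end{equation}
This is the usual comparison of Green function and harmonic measure, cf.\ \cite{CFMS}.
Let $0\le\chi\le1$ be Lipschitz on $\Ga$, equal to one on $\Ga_{C_1t/2}(x)$ and zero
outside $\Ga_{C_1t}(x)$, and let $v=S\chi$. If $C_1$ is large, Lemma~\ref{lem:decay}
applied to $1-v$ shows that $v\ge\frac12$ on $\Om\cap\bar B_{2t}(x)$. By the maximum
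principle, the Green function with pole $y\in\Om\cap B_t(x)$ is at most $v/(2\pi t)$ in
$\Om\setminus B_{2t}(x)$. Integrating it over $\Om$ and using \eqref{veryweak}, we find
\[
\Psi(y)\le ct^2+ct^{-1}\int_\Om v=ct^2+ct^{-1}\int_\Ga p\chi .
\]
This implies \eqref{kp}.

\emph{Step 2.} For every $\eps>0$ there is $C_\eps$ such that for all $s>0$
\begin{equation}\label{large}
p(x)\theta(x,s)^2\le\eps\,p(x)\theta(x,s)+C_\eps\big(o(x,C_\eps s)+\min\{s,1\}\big).
\end{equation}
By \eqref{Linf}, only the case $\theta(x,s)>\eps$, $s\le\min\{1,r_0/2\}$ needs proof.
For $m\ge1$ we apply \eqref{mono}, \eqref{gain} and \eqref{kp} in turn:
\[
p(x)\le c\big(\kappa(x,s)+s\big)\le cm^{-\eps/6}\kappa(x,ms)+cms
\le cm^{-\eps/6}\big(p(x)+o(x,C_1ms)\big)+cms .
\]
Choose $m$ with $cm^{-\eps/6}\le\frac12$ and absorb $p(x)$. Since $t\,o(x,t)$ is
nondecreasing in $t$, this gives \eqref{large}.

\emph{Step 3.} We claim that for $t\le\frac12$
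\begin{equation}\label{key}
p(x)\theta(x,t)\le ct|\ln t|+c\sum_{j\ge0}2^{-j}\big(o(x,2^jt)+p(x)\theta(x,2^jt)^2\big).
\end{equation}
Let $\nu=n(x)$, $x^*=x+t\nu$ and $w(y)=t\,(x^*-y)\cdot\nu\,|x^*-y|^{-3}$. This function
is harmonic near $\bar\Om$. By convexity, on $\bar\Om$
\begin{equation}\label{dipole}
\frac{t^2}{(t+|y-x|)^3}\le w(y)\le\frac{ct}{(t+|y-x|)^2},\qquad
|\nabla w(y)|\le\frac{ct}{(t+|y-x|)^3}.
\end{equation}
The derivative $\partial_\nu w$ in the fixed direction $\nu$ is harmonic as well. Hence
$\int_\Ga p\,\partial_\nu w=\int_\Om\partial_\nu w$, and the modulus of this number is
at most $ct|\ln t|$. Writing $p=p(x)+(p-p(x))$, we obtain
\[
p(x)\,|I|\le ct|\ln t|+c\sum_{j\ge0}2^{-j}o(x,2^jt),\qquad
I:=\int_\Ga\partial_\nu w=\int_\Ga(\nu-n)\cdot\nabla w .
\]
So \eqref{key} follows from the purely geometric inequality
\begin{equation}\label{geom}
\theta(x,t)\le c|I|+cQ,\qquad Q=\sum_{j\ge0}2^{-j}\theta(x,2^jt)^2 .
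\end{equation}

If $\theta(x,16t)>\pi/4$, then \eqref{geom} is trivial. Otherwise let $R=2^Jt$, with
$J\ge4$, be the largest such radius with $\theta(x,R)\le\pi/4$. It exists because
$\int_\Ga n=0$, and its maximality gives $t/R\le cQ$. Use coordinates with $x=0$ and
$\nu=e_3$. All normals on $\Ga_R(x)$ are within $\pi/4$ of $e_3$. Therefore $\Ga$
contains a graph
\[
\Sigma=\{(y',-\psi(y')):|y'|<R/2\}\supset\Ga_{R/2}(x),
\]
where $\psi$ is convex, $\psi(0)=0$ and $|\nabla\psi|\le1$. Moreover,
$|\nabla\psi|\le2\theta(x,s)$ at the points of $\Sigma\cap B_s(x)$. On $\Sigma$, the
product of $\nu-n$ with the area element is
$(-\nabla\psi,\sqrt{1+|\nabla\psi|^2}-1)\,dy'$. With $\tilde w(y')=w(y',-\psi(y'))$, the
integrand of $I$ becomes
\[
-\nabla\psi\cdot\nabla\tilde w+O\big(|\nabla\psi|^2|\nabla w|\big).
\]
By \eqref{dipole} the second term contributes at most $cQ$. Let $0\le\chi\le1$ be a
cut-off function supported in $B'_{R/2}$, equal to one on $B'_{R/4}$, with
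$|\nabla\chi|\le c/R$. Again by \eqref{dipole}, the part of $I$ over
$\Ga\setminus\Sigma$ and the integral of $\nabla\psi\cdot\nabla((1-\chi)\tilde w)$ over
$B'_{R/2}$ are bounded by $ct/R$. Consequently
\[
|I|+cQ\ge-\int\nabla\psi\cdot\nabla(\chi\tilde w)\,dy'
=\int\chi\tilde w\;d(\Delta\psi)\ge\frac{\Delta\psi(B'_{4t})}{ct}.
\]
Now \eqref{convexosc} gives \eqref{geom}.

\emph{Step 4.} The function $Y(t)=\norm{p\,\theta(\cdot,t)}_\Ga$ is bounded. Insert
\eqref{large} in \eqref{key}, take norms, and use $\min\{s,1\}\le s^\beta$. This gives
\[
Y(t)\le C_{\eps,\beta}(1+[p]_\beta)t^\beta+c\eps\sum_{j\ge0}2^{-j}Y(2^jt),
\]
which trivially holds for $t>\frac12$ too. Choose $\eps$ with
$c\eps\sum_j2^{-j(1-\beta)}\le\frac12$. For each $\tau>0$ the finite number
$\sup_{t\ge\tau}t^{-\beta}Y(t)$ is then at most $2C_{\eps,\beta}(1+[p]_\beta)$. The
theorem follows from this bound and \eqref{kp}.
\end{proof}

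\subsection{Second derivatives in boundary layers}

\begin{lemma}\label{lem:harm}
Let $D$ be a smooth bounded convex domain, $d=\dist(\cdot,\partial D)$, and let
$w\in C(\bar D)$ be harmonic in $D$. Then
$\norm{w}_{\{d<\tau\}}^2\le\tau\norm{w}_{\partial D}^2$ for all $\tau>0$.
\end{lemma}
\begin{proof}
By dilation we may assume that $w$ is smooth on $\bar D$. Since $d$ is concave, we have
$-\int_D\nabla d\cdot\nabla v\le\int_{\partial D}v$ for Lipschitz functions $v\ge0$. Let
$\zeta(0)=0$ and $\zeta'(s)=(\tau-s)_+$. Then
\[
0\le\int_D\zeta(d)\Delta(w^2)=-\int_D\nabla d\cdot\nabla\big(\zeta'(d)w^2\big)
-\int_{\{d<\tau\}}w^2\le\tau\int_{\partial D}w^2-\int_{\{d<\tau\}}w^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:layer}
There are $\theta_0,t_0\in(0,\frac1{16}]$, depending only on $r_0$ and $R_0$, such that
for $f\in H^1(\Om)$ and $0<t\le t_0$
\begin{equation}\label{layer}
t\norm{\nabla^2Gf}^2_{\{t<\rho<2t\}}\le c\Big(t^2\norm{f}_{H^1(\Om)}^2+X(2t)
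+\sum_{s=2^jt\le1,\ j\ge0}\frac{t^2}{s^2}X_0(s)\Big),
\end{equation}
where
\[
X(s)=\int_\Ga\theta(x,s)^2\kappa_f(x,s)^2\,dx,\qquad
X_0(s)=\int_{\{x\in\Ga:\,\theta(x,s)>\theta_0\}}\kappa_f(x,s)^2\,dx .
\]
\end{theorem}
\begin{proof}
We smooth the domain at the scale $t$ and use a Rellich identity for a first derivative
of the solution. By extension and density we may assume $f\in C_c^\infty(B_{2R_0}(0))$
and normalize $\norm{f}_{H^1(\R^3)}=1$. Let $z=Gf$.

\emph{Step 1: the smoothed domain.} Put $\eps_0=r_0/(4R_0)$, and let $\mu_s$ be the
convolution of $\mu$ with a standard radial mollifier of radius $\eps_0s$. Then $\mu_s$
is smooth and convex, and $0\le\mu_s-\mu\le s/(4R_0)$. For small $t_0$, the set
$D=\{\mu_t<1\}$ is a smooth convex domain with $B_{r_0/2}(0)\subset D\subset\Om$, and
$x\cdot\nabla\mu_t(x)\ge1-\mu_t(0)\ge\frac12$ on $\partial D$. The radial projection
$\partial D\to\Ga$ is uniformly bi-Lipschitz, and $|x-\hat x|\le t/4$ on
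$\bar\Om\setminus D$.

Let $x\in\partial D$ and $t\le s\le t_0$. For $y\in B_{\eps_0s}(x)$ we have
$|y-\hat y|\le s/2$, hence $\hat y\in\Ga_s(x)$. For almost every $y$, the gradient
$\nabla\mu(y)$ is $n(\hat y)$ divided by the support function of $\Om$ at $n(\hat y)$.
This is a Lipschitz function of $n(\hat y)$. Thus
\begin{equation}\label{muosc}
|\nabla\mu(y)-\nabla\mu(y')|\le c\,\theta(x,s)\qquad
\text{for almost all }y,y'\in B_{\eps_0s}(x).
\end{equation}
Take $s=t$ and note that $\theta(x,t)\le\theta(\hat x,2t)$. We obtain
$|\nabla^2\mu_t(x)|\le c\,\theta(\hat x,2t)/t$, which also bounds the curvatures of
$\partial D$ at $x$, and
\[
|x-\hat x|\le R_0(\mu_t-\mu)(x)\le ct\,\theta(\hat x,2t).
\]

Let $\tilde z\in C^\infty(\bar D)$ solve $-\Delta\tilde z=f$ in $D$ with zero boundary
values. Then $|\tilde z|\le G|f|$, and the same bound holds for the solution in $D$
with right-hand side $|f|$. Apply \eqref{mono} with $b=\frac12$, in $\Om$ at $\hat x$
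and in $D$ at $x$:
\[
|z(x)|\le c|x-\hat x|\big(\kappa_f(\hat x,2t)+t^{1/2}\big),\qquad
|\nabla\tilde z(x)|\le c\big(\kappa_f(\hat x,2t)+t^{1/2}\big).
\]
Let $H=\nabla^2\tilde z$, and let $H_\top$ be its tangential $2\times2$ block on
$\partial D$. Up to sign, $H_\top$ is $\partial_n\tilde z$ times the second fundamental
form. Since $\int_\Ga\theta(x,2t)^2dx\le ct$, we conclude that
\begin{equation}\label{step1}
t^{-2}\norm{z}_{\partial D}^2+t^2\norm{H_\top}_{\partial D}^2\le c\big(X(2t)+t^2\big).
\end{equation}

\emph{Step 2: the Rellich inequality.} For $x\in\R^3$ let $r(x)$ be the projection of
$\sup\{s\ge0:\theta(x,s)\le\theta_0\}$ onto $[t,t_0]$. This function has Lipschitz
constant one. The vector field $v(x)=(\nabla\mu_s)(x)|_{s=r(x)}$ satisfies $|v|\le c$
and $|\nabla v|\le c/r$. At $x\in\partial D$, either $r(x)=t$ or
$\theta(x,r(x))\le\theta_0$. In both cases $|v-\nabla\mu_t|\le c\theta_0$, by
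\eqref{muosc}. Define
\[
W=|Hv|^2v-2(v\cdot Hv)Hv .
\]
For constant $v$ its divergence would be $2(v\cdot Hv)(v\cdot\nabla f)$. Hence
$|\operatorname{div}W|\le c|H||\nabla f|+c|H|^2/r$. If $v$ is replaced by the unit
normal $n$ of $\partial D$, then $W\cdot n$ becomes
\[
|Hn|^2-2(n\cdot Hn)^2=\tfrac12|H|^2-\tfrac12|H_\top|^2-\tfrac32(n\cdot Hn)^2,
\qquad n\cdot Hn=-f-\operatorname{tr}H_\top .
\]
Now $W$ is a homogeneous cubic in $v$, and $\nabla\mu_t=|\nabla\mu_t|n$ has length
bounded above and below. Fixing $\theta_0$ small enough, we get
$|H|^2\le c\,W\cdot n+c'(|H_\top|^2+f^2)$ on $\partial D$, with fixed constants $c,c'$.
The divergence theorem, the trace theorem and \eqref{H2} on $D$ give
\begin{equation}\label{step2}
\norm{H}_{\partial D}^2\le c\Big(1+\norm{H_\top}_{\partial D}^2+\int_D\frac{|H|^2}r\Big).
\end{equation}

\emph{Step 3: the volume term.} Let $U_s=\{x\in\R^3:\theta(x,s)>\theta_0\}$. If
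$r(x)<t_0$ and $s/2\le r(x)<s$, then $x\in U_s$. Therefore
\[
\int_D\frac{|H|^2}r\le c+c\sum_{s=2^jt\le2t_0,\ j\ge1}s^{-1}\norm{H}_{D\cap U_s}^2 .
\]
The $s$-neighborhood of $U_s$ lies in $U_{2s}$. Choose a smooth $\chi$ that is one on
$U_s$ and zero outside $U_{2s}$, with $|\nabla^k\chi|\le cs^{-k}$ for $k\le2$. Apply
\eqref{H2} on $D$ to $\chi^2\tilde z$, and bound $\chi\nabla\tilde z$ by testing the
equation with $\chi^2\tilde z$. This yields
\[
\norm{H}_{D\cap U_s}\le c\norm{f}_{U_{2s}}+cs^{-2}\norm{G|f|}_{\Om\cap U_{2s}} .
\]
For $x\in U_{2s}$ pick $y_0\in\Ga_{2s}(x)$. Every $y\in\Ga_{4s}(y_0)$ satisfies
$B_{2s}(x)\subset B_{8s}(y)$, so $\theta(y,8s)>\theta_0$. If $x\in\Om$, also
$G|f|(x)\le8s\kappa_f(y,8s)$. Averaging over these $y$ and using Fubini's theorem and
Lemma~\ref{lem:angle}, we find
\[
|U_{2s}|\le cs\,|\{y\in\Ga:\theta(y,8s)>\theta_0\}|\le cs^2,\qquad
\norm{G|f|}_{\Om\cap U_{2s}}^2\le cs^3X_0(8s).
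\]
In particular $\norm{f}_{U_{2s}}^2\le c|U_{2s}|^{2/3}\le cs^{4/3}$. Summation gives
\begin{equation}\label{step3}
\int_D\frac{|H|^2}r\le c+c\sum_{s=2^jt\le1,\ j\ge0}s^{-2}X_0(s).
\end{equation}

\emph{Step 4: conclusion.} Let $N$ be the Newton potential of $f$, so that
$\norm{N}_{H^3(\Om)}\le c$. The layer $\Lambda=\{t<\rho<2t\}$ lies in $D$, at a distance
between $3t/4$ and $2t$ from $\partial D$. The entries of $H-\nabla^2N$ are harmonic in
$D$. Lemma~\ref{lem:harm}, the trace theorem and \eqref{strip} give
\[
\norm{H}_\Lambda^2\le ct\big(1+\norm{H}_{\partial D}^2\big).
\]
The function $z-\tilde z$ is harmonic in $D$ and equals $z$ on $\partial D$. Interior
estimates and Lemma~\ref{lem:harm} with $\tau=3t$ give
\[
\norm{\nabla^2(z-\tilde z)}_\Lambda^2\le ct^{-3}\norm{z}_{\partial D}^2 .
\]
Together with \eqref{step1}, \eqref{step2} and \eqref{step3}, these two bounds prove
\eqref{layer}.
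\end{proof}

For the following class of domains the right-hand side of \eqref{layer} can be
estimated without any knowledge of $p$. Examples are given in Section~\ref{sec6}.

\begin{definition}\label{def:type}
Let $0<\omega<\pi$ and $0<\gamma\le1$. The convex domain $\Om$ is of \emph{type
$(\omega,\gamma)$} if there are a closed, possibly empty set $\mathcal E\subset\Ga$ and
a number $L$ with two properties.
\begin{enumerate}
\item Each point of $\mathcal E$ lies on the edge of a wedge of opening $\omega$ that
contains $\Om$.
\item With $\delta(x)=\min\{1,\dist(x,\mathcal E)\}$, all regular $x,y\in\Ga$ satisfy
$|n(x)-n(y)|\le L\big(|x-y|/\delta(x)\big)^\gamma$.
\end{enumerate}
\end{definition}

We treat three settings in parallel. Each has a data space $\mathcal X$ and a rate $\phi$.
\begin{itemize}
\item[(A)] $p\in B^\beta_{2,\infty}(\Ga)$ with $\frac12\le\beta<1$. Here
$\mathcal X=H^1(\Om)\cap L^\infty(\Om)$ and $\phi(t)=(1+[p]_\beta)t^\beta$. Constants may
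depend on $\beta$.
\item[(B)] $\Om$ is of type $(\omega,\gamma)$. Here $\mathcal X=H^1(\Om)$ and
$\phi(t)=t^{\min\{\pi/\omega-1/2,\,(1+\gamma)/2\}}$, except that
$\phi(t)=t|\ln t|^{1/2}$ if $(\omega,\gamma)=(2\pi/3,1)$. Constants may depend on
$\omega$, $\gamma$ and $L$.
\item[(C)] $\Om$ is any bounded convex domain. Here $\mathcal X=H^1(\Om)$ and
$\phi(t)=(t/|\ln t|)^{1/2}$.
\end{itemize}
The finite element error will be bounded by the weighted seminorm
\[
E_h(z)^2=h\int_\Om\min\big\{(\rho/h)^{1/5},(h/\rho)^2\big\}\,|\nabla^2z|^2 .
\]

\begin{corollary}\label{cor:E}
In each of the settings \textup{(A)--(C)},
$E_h(Gf)\le c\,\phi(h)\norm{f}_{\mathcal X}$ for $0<h\le t_0$.
\end{corollary}
\begin{proof}
Let $\norm{f}_{\mathcal X}=1$. We first show that the right-hand side of \eqref{layer} is
at most $c\phi(t)^2$. Let $s\le1$.

(A) We have $\kappa_f\le\kappa$. Theorem~\ref{thm:inverse} gives
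$\theta_0^2X_0(s)\le X(s)\le c\phi(s)^2$. Since $\beta<1$, the sum in \eqref{layer} is
geometric.

(B) Put $\sigma=\min\{\pi/\omega-1,\frac35\}$ and $d=\max\{s,\delta(x)\}$. For regular $x$
we have $\theta(x,s)\le c(s/d)^\gamma$. We use \eqref{mono} between the radii $s$ and $d$.
If $d<1$, we then use Lemma~\ref{lem:decay} between the radii $d$ and $1$, with the wedge
at a nearest point of $\mathcal E$, widened if necessary. This gives
$\kappa_f(x,s)\le cd^\sigma M_f(x)$. Now $(s/d)^\gamma d^{2\sigma}\le s^{\min\{\gamma,2\sigma\}}$,
and $\theta(x,s)>\theta_0$ forces $d\le cs$. By \eqref{Mf},
\[
X(s)\le cs^{1+\min\{\gamma,2\sigma\}},\qquad X_0(s)\le cs^{1+2\sigma}.
\]
The sum in \eqref{layer} is thus bounded by $ct^{1+2\sigma}$, $ct^2|\ln t|$ or $ct^2$,
according as $\sigma<\frac12$, $\sigma=\frac12$ or $\sigma>\frac12$.

(C) We have $\kappa_f(x,s)\le cs^{\theta(x,s)/6}M_f(x)$, by \eqref{gain} if $s\le r_0/2$
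and by \eqref{mono} otherwise. Moreover $\theta s^{\theta/3}\le3/|\ln s|$ for $s<1$ and
all $\theta\ge0$. So \eqref{Mf} gives $X(2t)\le ct/|\ln t|$ and
$X_0(s)\le cs^{1+\theta_0/3}$. The sum is at most $ct^{1+\theta_0/3}$.

In every setting $\phi(t)^2/t$ is nondecreasing and $\phi(t)/t$ is nonincreasing on
$(0,t_0]$. We split $\Om$ into the layers with $t=2^jh\le t_0$, $j\in\mathbb Z$, and use
\eqref{H2} on the rest. This gives
\[
E_h(Gf)^2\le ch^3+c\,\phi(h)^2\Big(\sum_{j<0}2^{j/5}+\sum_{j\ge0}2^{-j}\Big)
\le c\,\phi(h)^2.\qedhere
\]
\end{proof}

\section{Optimal control problem}\label{sec3}

The reduced functional $j(q)=\frac12\norm{Sq-u_d}_\Om^2+\frac\alpha2\norm{q}_\Ga^2$ is
continuous and strongly convex on $L^2(\Ga)$. Hence \eqref{P} has a unique solution
$\oq$. Put $\ou=S\oq$ and $\oz=G(\ou-u_d)$. By \eqref{veryweak}, the gradient of $j$ at
$\oq$ is $\alpha\oq-\partial_n\oz$. Optimality is therefore equivalent to
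\begin{equation}\label{proj}
\oq=P_{[q_a,q_b]}\big(\alpha^{-1}\partial_n\oz\big),
\end{equation}
where $P_{[q_a,q_b]}$ denotes truncation. In pointwise form,
\begin{equation}\label{VI}
(\alpha\oq-\partial_n\oz)(\xi-\oq)\ge0\quad\text{for all }\xi\in[q_a,q_b],
\quad\text{a.e. on }\Ga .
\end{equation}

\begin{theorem}\label{thm:reg}
We have $\norm{\ou}_{H^1(\Om)}+\norm{\oz}_{H^2(\Om)}\le c\norm{u_d}_\Om$. In each of the
settings \textup{(A)--(C)},
\[
E_h(\oz)\le c\,\phi(h)\norm{u_d}_{\mathcal X}\qquad\text{for }u_d\in\mathcal X,\ 0<h\le t_0 .
\]
\end{theorem}
\begin{proof}
From $j(\oq)\le j(0)$ we get $\norm{\ou-u_d}_\Om\le\norm{u_d}_\Om$, and \eqref{H2} bounds
$\oz$. Truncation is Lipschitz and fixes zero. So Lemma~\ref{lem:trace} and
\eqref{proj} bound $\oq$ in $H^{1/2}(\Ga)$, and thus $\ou$ in $H^1(\Om)$. The maximum
principle and \eqref{Linf} give
\[
\norm{\ou}_{L^\infty(\Om)}\le\norm{\oq}_{L^\infty(\Ga)}
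\le c\norm{\ou-u_d}_{L^6(\Om)}\le c\norm{u_d}_{H^1(\Om)}.
\]
Hence $\norm{\ou-u_d}_{\mathcal X}\le c\norm{u_d}_{\mathcal X}$, and
Corollary~\ref{cor:E} applies.
\end{proof}

\section{Discretization estimates for the state equation}\label{sec4}

\begin{definition}\label{def:mesh}
Fix $c_0>0$. A conforming tetrahedral mesh $\mathcal T_h$ of a polyhedral domain
$\Om_h\ni0$ with boundary $\Ga_h$ is \emph{admissible} if
\begin{enumerate}
\item each cell has diameter at most $h$ and contains a ball of radius $c_0h$;
\item all nodes on $\Ga_h$ lie on $\Ga$;
\item each ray from the origin meets $\Ga_h$ exactly once, and the outer normal of
$\Om_h$ satisfies $y\cdot n_h(y)\ge c_0$.
\end{enumerate}
\end{definition}

By convexity $\Om_h\subset\Om$, but $\Om_h$ need not be convex. Every shape regular
quasi-uniform family of meshes of a convex polyhedron $\Om_h=\Om$ is admissible.

\begin{remark}
Arbitrarily fine admissible meshes always exist, with $c_0$ depending only on $r_0$ and
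$R_0$. Take a uniform tetrahedral mesh of the cube $[-r_0/4,r_0/4]^3$ with $m$
subdivisions per side. On each ray through one of its boundary nodes, divide the segment
between the cube and $\Ga$ into $m$ equal parts. Split each of the resulting prisms into
three tetrahedra, using a global numbering of the rays. Each new cell has a radial edge
of length comparable to $1/m$, and its other two vertices lie on the other two rays. Its
volume is therefore comparable to $m^{-3}$. Its diameter is at most $c/m$, since $\mu$ is
Lipschitz. Finally, the cone from the origin over a boundary face $F$ has volume
$\frac13|F|\,y\cdot n_h$, which is comparable to $m^{-2}$. This gives condition 3.
\end{remark}

From now on the mesh is admissible and $h\le h_0$, where $h_0\le t_0$ is small and
depends only on $r_0,R_0,c_0$. The map $y\mapsto\hat y$ from $\Ga_h$ to $\Ga$ is
uniformly bi-Lipschitz, and $|y-\hat y|\le ch$. We use it to \emph{identify functions on
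$\Ga_h$ and on $\Ga$}. The two $L^2$ norms are equivalent. Comparing solid angles gives
$(v,w)_\Ga=(a_hv,w)_{\Ga_h}$, where
\begin{equation}\label{jac}
a_h(y)=\frac{|\hat y|^2}{|y|^2}\,\frac{y\cdot n_h(y)}{y\cdot n(\hat y)},\qquad
|a_h-1|\le c\big(h+|n(\hat y)-n_h(y)|\big).
\end{equation}

Let $\widehat V_h$ be the space of continuous piecewise linear functions on
$\mathcal T_h$. Let $V_h$ be the subspace with zero boundary values and $V_h^\partial$
the space of traces on $\Ga_h$. We write $P_h^\partial$ for the $L^2(\Ga_h)$ projection
onto $V_h^\partial$. The discrete state $S_hq\in\widehat V_h$ is defined by
\[
S_hq=P_h^\partial q\ \text{ on }\Ga_h,\qquad
(\nabla S_hq,\nabla v_h)_{\Om_h}=0\quad\text{for all }v_h\in V_h .
\]
It minimizes the Dirichlet integral among discrete functions with the same trace.
Comparison with the function that vanishes at all interior nodes gives
\begin{equation}\label{invS}
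\norm{\nabla S_hq}_{\Om_h}\le ch^{-1/2}\norm{q}_\Ga .
\end{equation}

For a boundary face $F$ of a cell $K$, let $\Sigma_F$ be the union of the segments
$[y,\hat y]$ with $y\in F$. These sets cover $\Om\setminus\Om_h$. We extend every
$v_h\in\widehat V_h$ to $\Om$ by making it constant on each segment. The extension is
Lipschitz, it embeds $V_h$ in $H^1_0(\Om)$, and
\begin{equation}\label{ext}
\norm{\nabla v_h}_{L^\infty(\Sigma_F)}\le ch^{-3/2}\norm{\nabla v_h}_K .
\end{equation}

Let $D_K$ be the intersection of $\Om$ with the ball of radius $C_0h$ about the
barycenter of $K$. The constant $C_0$ is so large that $\bar D_K$ contains all cells
touching $K$ and the sets $\Sigma_F$ of their boundary faces. The sets $D_K$ are convex,
contain a ball of radius $c_0h$, and have bounded overlap. We denote the Lagrange
interpolant by $i_h$ and the Scott--Zhang interpolant \cite{SZ} by $I_h$. The latter
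satisfies
\begin{equation}\label{SZ}
\norm{v-I_hv}_K+h\norm{\nabla(v-I_hv)}_K\le ch^k\norm{\nabla^kv}_{D_K},\qquad k=1,2 .
\end{equation}
Put $\rho_K=\max_{\bar K}\rho\ge c_0h$ and
$\eta_K(z)=\norm{\min\{1,\rho/h\}^{1/10}\nabla^2z}_{D_K}$. Since $\rho+h$ is comparable
to $\rho_K$ on $D_K$,
\begin{equation}\label{sumeta}
\sum_Kh^3\rho_K^{-2}\eta_K(z)^2\le cE_h(z)^2 .
\end{equation}
The next lemma shows that $\eta_K$ controls the geometric error as well as the
interpolation error.

\begin{lemma}\label{lem:local}
Let $z\in H^2(\Om)\cap H^1_0(\Om)$, and let $\ell_K$ be the affine function that equals
$i_hz$ on $K$. Then
\begin{equation}\label{loc1}
\norm{z-\ell_K}_{L^\infty(D_K)}+h^{-1/2}\norm{\nabla(z-\ell_K)}_{D_K}
+\norm{\nabla(z-\ell_K)}_{\partial D_K}\le ch^{1/2}\eta_K(z).
\end{equation}
For every boundary face $F$ of $K$,
\begin{equation}\label{loc2}
h^{-1}\norm{z}_{L^1(\Sigma_F)}+\norm{\nabla z}_{L^1(\Sigma_F)}\le ch^{5/2}\eta_K(z).
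\end{equation}
\end{lemma}
\begin{proof}
Scale to $h=1$. Since $\rho\ge\dist(\cdot,\partial D_K)$, we have
$\int_{D_K}\rho^{-4/5}\le c$. H\"older's inequality gives
$\norm{\nabla^2z}_{L^{8/5}(D_K)}\le c\eta_K(z)$. The space $W^{1,8/5}(D_K)$ embeds in
$L^{24/7}(D_K)$ and has traces in $L^2(\partial D_K)$, and $W^{1,24/7}(D_K)$ embeds in
$C(\bar D_K)$. The constants are uniform. With Poincar\'e's inequality this proves
\eqref{loc1} for some affine function. Comparing values at the vertices of $K$ proves it
for $\ell_K$.

The function $\ell_K$ vanishes on $F$. On the radial image of $F$ we have $z=0$, so
$|\ell_K|\le c\eta_K(z)$ there. Hence $|\ell_K|+|z|\le c\eta_K(z)$ on $\Sigma_F$. If
$\nabla\ell_K\ne0$, the bounded set $\Sigma_F$ thus lies in a slab of width
$c\eta_K(z)/|\nabla\ell_K|$. It follows that $|\Sigma_F||\nabla\ell_K|\le c\eta_K(z)$.
Together with \eqref{loc1} this gives \eqref{loc2}.
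\end{proof}

\begin{theorem}\label{thm:state}
Let $q_h\in V_h^\partial$ and $f\in H^1(\Om)$. Then
\begin{align}
\norm{Sq_h-S_hq_h}_\Om&\le ch\norm{\nabla S_hq_h}_{\Om_h},\label{L2err}\\
\big|(f,S_hq_h)_{\Om_h}+(\partial_nGf,q_h)_\Ga\big|
&\le c\big(E_h(Gf)+h\norm{f}_{H^1(\Om)}\big)\norm{q_h}_\Ga .\label{flux}
\end{align}
In particular, $S_h\colon L^2(\Ga)\to L^2(\Om)$ is bounded uniformly in $h$.
\end{theorem}
\begin{proof}
Put $w=Sq_h$, $w_h=S_hq_h$, $e=w-w_h\in H^1_0(\Om)$ and $B=\norm{\nabla w_h}_{\Om_h}$.
Then $(\nabla e,\nabla v_h)_\Om=0$ for $v_h\in V_h$, and
$\norm{\nabla w}_\Om\le\norm{\nabla w_h}_\Om\le cB$.

\emph{Step 1.} Let $z\in H^2(\Om)\cap H^1_0(\Om)$ and $\zeta=z-i_hz$. Note that
$i_hz\in V_h$, so $\zeta=z$ outside $\Om_h$. Let $\chi$ be Lipschitz with
$|\chi|+h|\nabla\chi|\le c$. Since $w$ is harmonic, Lemma~\ref{lem:local} and
\eqref{ext} give
\begin{equation}\label{cons}
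|(\nabla(\chi\zeta),\nabla e)_\Om|=|(\nabla(\chi\zeta),\nabla w_h)_\Om|
\le ch\sum_K\eta_K(z)\norm{\nabla w_h}_K ,
\end{equation}
where the sum runs over the cells for which $\chi\not\equiv0$ on $D_K$. Taking $\chi=1$
and $z=Ge$, we get $\norm{e}_\Om^2=(\nabla\zeta,\nabla e)_\Om\le chB\norm{e}_\Om$. This is
\eqref{L2err}. With \eqref{invS} it implies the uniform bound for $S_h$.

\emph{Step 2.} We prove the weighted estimate
\begin{equation}\label{weighted}
\sum_K\rho_K^2\norm{\nabla e}_K^2\le ch^2B^2
\end{equation}
by a local energy argument in the manner of \cite{NS}. On $\Om_h$ let $e_h=I_hw-w_h$ and
$v_h=i_h(\rho^2e_h)\in V_h$. On $K$ we have $|\rho^2-\rho_K^2|\le2h\rho_K$, so inverse
estimates give $\norm{\nabla v_h-\rho_K^2\nabla e_h}_K\le c\rho_K\norm{e_h}_K$. By
orthogonality,
\[
\sum_K\rho_K^2\norm{\nabla e}_K^2
=\sum_K\big(\nabla e,\ \rho_K^2\nabla(w-I_hw)+\rho_K^2\nabla e_h-\nabla v_h\big)_K .
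\]
Young's inequality yields
\[
\sum_K\rho_K^2\norm{\nabla e}_K^2
\le c\sum_K\rho_K^2\norm{\nabla(w-I_hw)}_K^2+c\norm{e_h}_{\Om_h}^2 .
\]
The last term is at most $ch^2B^2$ by \eqref{L2err} and \eqref{SZ}. In the sum we use
\eqref{SZ} with $k=1$ if $\rho_K\le4C_0h$, and with $k=2$ otherwise. The sum is then
bounded by $ch^2(\norm{\nabla w}_\Om^2+\norm{\rho\nabla^2w}_\Om^2)$. Interior estimates
for harmonic functions give $\norm{\rho\nabla^2w}_\Om\le c\norm{\nabla w}_\Om$, and
\eqref{weighted} follows.

\emph{Step 3.} Let $z=Gf$, and choose $C$ with $\rho\le Ch$ on $\Om\setminus\Om_h$. Let
$\chi$ be one where $\rho\le Ch$ and zero where $\rho\ge2Ch$. Then
\[
(f,e)_\Om=(\nabla(\chi\zeta),\nabla e)_\Om+(\nabla((1-\chi)\zeta),\nabla e)_{\Om_h}.
\]
Only cells with $\rho_K\le ch$ occur in \eqref{cons}. By \eqref{sumeta}, the first term is
therefore bounded by $ch^{1/2}E_h(z)B$. By \eqref{loc1}, \eqref{sumeta} and
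\eqref{weighted}, the second is bounded by
\[
c\sum_K\frac{h\,\eta_K(z)}{\rho_K}\;\rho_K\norm{\nabla e}_K\le ch^{1/2}E_h(z)B .
\]
So \eqref{invS} gives $|(f,e)_\Om|\le cE_h(z)\norm{q_h}_\Ga$. By \eqref{veryweak}, the
expression in \eqref{flux} equals $-(f,e)_\Om-(f,w_h)_{\Om\setminus\Om_h}$. The last term
is estimated by \eqref{strip} and
$\norm{w_h}_{\Om\setminus\Om_h}\le ch^{1/2}\norm{q_h}_\Ga$.
\end{proof}

\section{Discretization of the optimal control problem}\label{sec5}

The discrete problem is posed on $\Om_h$:
\[
\text{minimize}\quad j_h(q)=\tfrac12\norm{S_hq-u_d}_{\Om_h}^2+\tfrac\alpha2\norm{q}_{\Ga_h}^2
\quad\text{over }q\in Q_h\text{ with }q_a\le q\le q_b .
\]
Here $Q_h=L^2(\Ga_h)$ (variational discretization \cite{H}) or $Q_h=V_h^\partial$
(piecewise linear discretization). There is a unique solution $\oq_h$, and we put
$\ou_h=S_h\oq_h$. If $\Om_h=\Om$, these are the two schemes of \cite{PV}. In both cases
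\begin{equation}\label{qhform}
\oq_h=P_{[q_a,q_b]}v_h\qquad\text{for some }v_h\in V_h^\partial .
\end{equation}
For variational discretization this is the discrete projection formula, since the adjoint
of $S_h=S_hP_h^\partial$ maps into $V_h^\partial$.

As in \cite{RMV,PV} we use Carstensen's operator \cite{C}, which preserves the control
bounds. If $\varphi_y$ are the nodal basis functions on $\Ga_h$, it is given by
\[
\pi_hv=\sum_ym_y(v)\varphi_y,\qquad
m_y(v)=\frac{(v,\varphi_y)_{\Ga_h}}{(1,\varphi_y)_{\Ga_h}} .
\]

\begin{lemma}\label{lem:bdry}
Let $g=\partial_n\oz$. Then
\begin{gather*}
\norm{g-\pi_hg}_\Ga+\norm{\oq-\pi_h\oq}_\Ga\le cE_h(\oz),\qquad
|(\alpha\oq-g,\oq-\pi_h\oq)_{\Ga_h}|\le cE_h(\oz)^2,\\
\norm{(a_h-1)g}_\Ga\le cE_h(\oz)+ch\norm{u_d}_\Om .
\end{gather*}
\end{lemma}
\begin{proof}
Let $v$ be one of $g$, $\oq$, $\alpha\oq-g$. By \eqref{proj}, $v$ is a Lipschitz function
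of $g$. Let $y$ be a boundary node of a cell $K$. Lemma~\ref{lem:trace} and \eqref{loc1}
give
\[
\norm{v-m_y(v)}_{\operatorname{supp}\varphi_y}
\le c\norm{\nabla(\oz-\ell_K)}_{\partial D_K}\le ch^{1/2}\eta_K(\oz).
\]
By \eqref{sumeta}, the sum of the squares over all $y$ is at most $cE_h(\oz)^2$. The first
two claims now follow from the identities
\[
v-\pi_hv=\sum_y(v-m_y(v))\varphi_y,\qquad
(w,v-\pi_hv)_{\Ga_h}=\sum_y\big(w-m_y(w),(v-m_y(v))\varphi_y\big)_{\Ga_h}.
\]
On a boundary face of $K$, the vector $\nabla\ell_K$ is a multiple of $n_h$. Also
$|n+n_h|$ is bounded below, because both normals have a radial component bounded below.
So \eqref{twovec} gives $|g||n-n_h|\le c|\nabla\oz-\nabla\ell_K|$ on the image of this
face in $\Ga$. The last claim follows from \eqref{jac}, \eqref{loc1}, \eqref{sumeta} and
Theorem~\ref{thm:reg}.
\end{proof}

\subsection{Error estimates}

\begin{theorem}\label{thm:main}
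Let $\Om\subset\R^3$ be a bounded convex domain, let the mesh be admissible with
$h\le h_0$, and let $u_d\in H^1(\Om)$. For both choices of $Q_h$,
\begin{equation}\label{abstract}
\norm{\oq-\oq_h}_{L^2(\Ga)}+\norm{\ou-\ou_h}_{L^2(\Om_h)}
\le c\big(E_h(\oz)+h\norm{u_d}_{H^1(\Om)}\big).
\end{equation}
In particular, the left-hand side is bounded by
\begin{itemize}
\item[\textup{(A)}] $c\,(1+[p]_\beta)\,h^\beta\big(\norm{u_d}_{H^1(\Om)}+\norm{u_d}_{L^\infty(\Om)}\big)$,
if $p\in B^\beta_{2,\infty}(\Ga)$ with $\frac12\le\beta<1$ and $u_d$ is bounded;
\item[\textup{(B)}] $c\,h^{\min\{\pi/\omega-1/2,\,(1+\gamma)/2\}}\norm{u_d}_{H^1(\Om)}$, if
$\Om$ is of type $(\omega,\gamma)$, with an additional factor $|\ln h|^{1/2}$ in the case
$(\omega,\gamma)=(2\pi/3,1)$;
\item[\textup{(C)}] $c\,(h/|\ln h|)^{1/2}\norm{u_d}_{H^1(\Om)}$, without further
assumptions.
\end{itemize}
The constants depend only on $r_0,R_0,c_0,\alpha$, and in addition on $\beta$ in
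\textup{(A)} and on $\omega,\gamma,L$ in \textup{(B)}.
\end{theorem}
\begin{proof}
Put $\eps_h=E_h(\oz)+h\norm{u_d}_{H^1(\Om)}$, $f=\ou-u_d$ and $g=\partial_n\oz$. Let
$q^*=\oq$ for variational discretization and $q^*=\pi_h\oq$ otherwise. Then $q^*$ is
feasible for the discrete problem. With $q_h=P_h^\partial q^*$, Lemma~\ref{lem:bdry} gives
\[
\norm{\oq-q^*}_\Ga+\norm{\oq-q_h}_\Ga+\norm{g-P_h^\partial g}_\Ga\le c\eps_h .
\]

We first estimate the state error for $q^*$. Subtract the mean of $\ou$ on each $D_K$ and
use the scaled trace and Poincar\'e inequalities together with \eqref{SZ}. This gives
$\norm{\oq-I_h\ou}_{\Ga_h}\le ch^{1/2}\norm{\nabla\ou}_\Om$. By energy minimality and
\eqref{invS},
\[
\norm{\nabla S_hq_h}_{\Om_h}
\le\norm{\nabla I_h\ou}_{\Om_h}+ch^{-1/2}\norm{q_h-I_h\ou}_{\Ga_h}
\le c\norm{\nabla\ou}_\Om+ch^{-1/2}\eps_h .
\]
Hence \eqref{L2err} and Theorem~\ref{thm:reg} yield
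\begin{equation}\label{stateerr}
\norm{\ou-S_hq^*}_\Om\le\norm{S(\oq-q_h)}_\Om+\norm{Sq_h-S_hq_h}_\Om\le c\eps_h .
\end{equation}

Now let $d=q^*-\oq_h$ and $d_h=P_h^\partial d$. We have
\begin{align*}
j_h'(q^*)(d)-(\alpha\oq-g,d)_{\Ga_h}
={}&\alpha(q^*-\oq,d)_{\Ga_h}+(S_hq^*-\ou,S_hd)_{\Om_h}\\
&+\big[(f,S_hd_h)_{\Om_h}+(g,d_h)_\Ga\big]\\
&+((1-a_h)g,d_h)_{\Ga_h}+(g-P_h^\partial g,d)_{\Ga_h}.
\end{align*}
By \eqref{stateerr}, Theorem~\ref{thm:state} and Lemma~\ref{lem:bdry}, each of the five
terms is bounded by $c\eps_h\norm{d}_\Ga$. Since \eqref{VI} holds pointwise, it may be
integrated over $\Ga_h$ with $\xi=\oq_h$. Together with Lemma~\ref{lem:bdry} this gives
\[
(\alpha\oq-g,d)_{\Ga_h}\le(\alpha\oq-g,q^*-\oq)_{\Ga_h}\le c\eps_h^2 .
\]
Discrete optimality means $j_h'(\oq_h)(d)\ge0$. Therefore
\[
\alpha\norm{d}_{\Ga_h}^2+\norm{S_hd}_{\Om_h}^2=j_h'(q^*)(d)-j_h'(\oq_h)(d)
\le c\eps_h\norm{d}_{\Ga_h}+c\eps_h^2 .
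\]
Young's inequality and the triangle inequality prove \eqref{abstract}. The bounds
(A)--(C) follow from Theorem~\ref{thm:reg}, because $h\le\phi(h)$.
\end{proof}

\subsection{Characterization of the convergence order}

Fix $\eps>0$ with $2\eps\norm{p}_{L^\infty(\Ga)}\le\min\{-q_a,q_b\}$, and set
\[
u_d^*=\eps(Sp+\alpha)\in H^1(\Om)\cap L^\infty(\Om).
\]
For this desired state the control $\eps p$ has the adjoint state $-\alpha\eps\Psi$. It
satisfies \eqref{proj}, so it is optimal.

\begin{theorem}\label{thm:char}
Let $\Om\subset\R^3$ be a bounded convex domain and $\frac12\le\beta<1$. Let
$\mathcal T_{h_j}$ be a sequence of admissible meshes such that $2^jh_j$ stays between two
positive constants, and fix either choice of $Q_h$. The following statements are
equivalent.
\begin{enumerate}
\item $\norm{\oq-\oq_{h_j}}_{L^2(\Ga)}=O(h_j^\beta)$ for every
$u_d\in H^1(\Om)\cap L^\infty(\Om)$.
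\item $\norm{\oq-\oq_{h_j}}_{L^2(\Ga)}=O(h_j^\beta)$ for $u_d=u_d^*$.
\item $p\in B^\beta_{2,\infty}(\Ga)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 3 implies 1 by Theorem~\ref{thm:main}, and 1 contains 2. Assume 2, so that
$\oq=\eps p$. Constants $C$ may depend on all data, but not on $j$, $k$ or $t$.

We first remove the truncation in \eqref{qhform}. Let $m=\norm{\oq}_{L^\infty(\Ga)}$, and
obtain $\tilde v_h\in V_h^\partial$ by truncating the nodal values of $v_h$ to
$[-3m,3m]$. Then $|\oq-\tilde v_h|\le4m$. Also $|\oq-\oq_h|\ge m$ wherever $|v_h|\ge2m$,
and $\oq_h=v_h$ elsewhere. On a face where $|v_h|\le3m$ we thus have
$|\oq-\tilde v_h|\le4|\oq-\oq_h|$. On any other face, $|v_h|\ge2m$ wherever the
barycentric coordinate of a maximizing vertex is at least $\frac56$. This set is the
fraction $\frac1{36}$ of the face. Altogether
\[
\norm{\oq-\tilde v_h}_{\Ga_h}\le24\norm{\oq-\oq_h}_{\Ga_h}.
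\]

Next, every $v\in V_h^\partial$ satisfies
\begin{equation}\label{bern}
\osc(v,t)^2\le ct^2\sum_Fh^2|\nabla_Fv|^2\le c\,\frac{t^2}{h^2}\osc(v,h)^2
\qquad\text{for }t\le h,
\end{equation}
where $\nabla_Fv$ is the constant tangential gradient on the boundary face $F$. For the
first inequality, join $x$ and $y\in\Ga_t(x)$ by a curve on $\Ga$ of length at most $ct$.
It meets only the images of the boundedly many faces within distance $ch$ of $x$. For the
second, restrict both variables in $\osc(v,h)$ to the image of a disc in $F$ whose radius
is a small fixed multiple of $h$, and sum over $F$.

Apply \eqref{bern} to $\tilde v_{h_j}$ and use $\osc(w,t)\le c\norm{w}_\Ga$ for
$w=\oq-\tilde v_{h_j}$. This gives
\begin{equation}\label{iter}
\osc(\oq,t)\le c\,\frac t{h_j}\osc(\oq,h_j)+Ch_j^\beta\qquad\text{for }t\le h_j .
\end{equation}
For large $k$, the numbers $x_j=2^{j\beta}\osc(\oq,h_j)$ therefore satisfy
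\[
x_{j+k}\le C2^{-k(1-\beta)}x_j+C2^{k\beta}.
\]
Fix $k$ so that the factor in front of $x_j$ is at most $\frac12$. Then $(x_j)$ is
bounded. For small $t$, use \eqref{iter} with an $h_j\ge t$ comparable to $t$. We obtain
$\osc(\oq,t)\le Ct^\beta$, which proves statement 3.
\end{proof}

\section{Examples}\label{sec6}

\paragraph{Convex polyhedra.}
Let $\mathcal E$ be the union of the closed edges. If regular points $x,y$ lie on different
faces, every curve on $\Ga$ joining them meets $\mathcal E$. Hence $\delta(x)\le c|x-y|$,
and $\Om$ is of type $(\omega_\Om,1)$. Theorem~\ref{thm:main}\,(B) gives \eqref{polyrate},
whether or not $\Om_h=\Om$.

For $\omega_\Om>2\pi/3$ the exponent is exact. Let $\lambda=\pi/\omega_\Om$, and center
cylindrical coordinates at an interior point of an edge with angle $\omega_\Om$. For small
$R$, the function $r^\lambda\cos(\lambda\varphi)(R^2-|x|^2)$ vanishes on the boundary of
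$\Om\cap B_R$ and has a bounded Laplacian. By the maximum principle, $\Psi$ dominates a
positive multiple of it. Consider small $t$ and the points of $\Ga\cap B_{R/2}$ within
distance $t/2$ of the edge. There $\theta(x,t)\ge\pi-\omega_\Om$, and $\kappa(x,t)$ is at
least a fixed multiple of $t^{\lambda-1}$. So
$\norm{\theta(\cdot,t)\kappa(\cdot,t)}_\Ga$ is at least a fixed multiple of
$t^{\lambda-1/2}$. By Theorems~\ref{thm:inverse} and~\ref{thm:char}, the error for $u_d^*$
is not $O(h_j^\beta)$ for any $\beta>\lambda-\frac12$, on any mesh sequence as in
Theorem~\ref{thm:char}. In particular, every number in $(\frac12,1)$ occurs as an exact
order.

\paragraph{Smooth convex domains.}
A convex $C^{1,\gamma}$ domain is of type $(\omega,\gamma)$ for every $\omega$, with
$\mathcal E=\emptyset$. The error is $O(h^{(1+\gamma)/2})$ for $u_d\in H^1(\Om)$. For
$\gamma=1$ this removes, in the convex three-dimensional case, the logarithm from the rate
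in \cite{DGH}.

\paragraph{Curved edges and conical points.}
A right circular cylinder and a half ball are of type $(\pi/2,1)$, so the error is $O(h)$.
A lens formed by two balls that meet at the interior angle $\omega$ is of type
$(\omega,1)$, and \eqref{polyrate} holds with this angle. For a right circular cone with
half-aperture $\vartheta$, let $\mathcal E$ consist of the rim and the apex. The cone is of
type $(\max\{2\vartheta,\pi/2-\vartheta\},1)$, so the error is $O(h)$ if $\vartheta<\pi/3$.

\begin{remark}
Theorem~\ref{thm:char} does not cover $\beta=1$, for which we have only the sufficient
condition in Theorem~\ref{thm:main}\,(B). We also do not claim that the factor
$|\ln h|^{1/2}$ at the angle $2\pi/3$ is necessary.
\end{remark}

\end{document}
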